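# When do exact cavity covariances give exact variances? Loop corrected message passing in Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

Loop corrected belief propagation for a Gaussian model takes the off-diagonal cavity covariances as input and obtains the marginals from local equations. We ask whether exact input produces exact output. For the standard equations it need not: on an attractive model with thirteen variables, damped iteration converges to variances that are wrong by an arbitrarily large factor. For the alternative equations, which match full marginals, we show that in every walk-summable model the exact solution is the only positive one. A node-wise update reaches it geometrically from any starting point, and the result is stable under small errors in the input. Arbitrarily close beyond the walk-summability threshold, no local rule can recover the variances from this input in all models. For walk-summable models with zero field and even convex potentials, uniqueness extends to input taken from a fixed point of Expectation Propagation.

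## 1 Introduction

Belief propagation (BP) computes marginals as if the neighbors of a variable became independent once that variable is removed. On a graph with loops they do not. The loop corrections of Montanari and Rizzo [1] repair this in two stages. The correlations in each "cavity" are estimated first. They are then held fixed while local consistency equations are solved for the single variable quantities.

The second stage rests on a count: there are as many equations as unknowns [2]. With exact cavity correlations the true marginals are among the solutions, but the count does not say that message passing will select them. For discrete models, convergence problems have been observed in this stage at strong interactions [2, 3].

Wemmenhove and Kappen [4] carried the method over to Gaussian models. Here the cavity correlations are covariance matrices, which response propagation computes exactly [5], so the second stage can be studied with no other source of error. They expected their scheme to be exact whenever BP and response propagation converge. They also wrote down a second set of equations, intended for nonlinear models, and suggested that a suitable input would make it equivalent to full Gaussian Expectation Propagation (EP) [6].

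Uncorrected Gaussian BP is by now well understood. Its means are exact at convergence [7], and it converges in walk-summable models [8]. These are the models in which the matrix of absolute partial correlations has spectral radius $\rho<1$. Its stable fixed points are local minima of the Bethe free energy [9]. The closest result to ours is that of Watanabe [10, Theorem 4]: for $\rho<1$ there is exactly one BP fixed point with positive definite beliefs, and under nondegeneracy assumptions the converse holds. Other corrections to Gaussian BP use orbit products [11] or feedback nodes [12]. We know of no uniqueness or convergence theorem for the equations of [4] with nonzero cavity covariances.

In this paper we show that the two sets of equations in [4] behave differently, although they share the exact solution. The first returns the exact variances for $\rho\le 1/2$, but can converge to wrong ones at $\rho<1$, contrary to the expectation above (Theorem 1). The second has a unique positive solution whenever $\rho<1$, and a node-wise update reduces the variance error by a factor $\rho^2$ per sweep (Theorem 2). We then bound the effect of small errors in the input (Theorem 3), and show that no local scheme with the same input can work up to a threshold larger than one (Theorem 4). Finally we prove the suggested equivalence with EP for walk-summable models with zero field and a class of even potentials (Theorem 5).

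## 2 General ideas

### 2.1 The model

After rescaling the variables so that the local potentials have unit variance, the model is

$$P(\sigma)\propto\exp\left[-\tfrac12\sigma^T(I-J)\sigma+\mu^T\sigma\right].$$

Here $J$ is symmetric with zero diagonal and $I-J$ is positive definite. We write $\Sigma=(I-J)^{-1}$ and $\partial i=\{j:J_{ij}\ne0\}$. The graph is assumed connected, with at least two nodes.

Let $\rho$ be the spectral radius of $|J|=(|J_{ij}|)$ and let $w>0$ be its Perron vector, so that

$$\sum_j|J_{ij}|w_j\le\rho\,w_i . \tag{1}$$

The model is *walk-summable* if $\rho<1$. This includes every *attractive* model, that is, every model with $J_{ij}\ge0$.

### 2.2 Two sets of consistency equations

The cavity distribution of $i$ is the distribution of its neighbors when $i$ is removed. As in [4], its means are $m_j^i$ and its covariance matrix is $D_i+A_i$. The diagonal part $D_i$ has the unknown entries $v_j^i$, and the off-diagonal part $A_i$ is the input. Put

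$$\epsilon_i^j=\sum_{k\in\partial i\setminus j}(A_i)_{jk}J_{ik},\qquad \kappa_j^i=J_{ij}v_j^i+\epsilon_i^j,$$

$$\alpha_i=\sum_{j\in\partial i}J_{ij}\kappa_j^i,\qquad \alpha_i^j=\alpha_i-J_{ij}^2v_j^i-2J_{ij}\epsilon_i^j .$$

The marginal variances and means are estimated by

$$v_i=\frac1{1-\alpha_i},\qquad m_i=v_i\Big(\mu_i+\sum_jJ_{ij}m_j^i\Big). \tag{2}$$

Neighboring cavities can be made consistent in two ways.

- The *link equations* [4, Section 4] match single variable moments with the link $ij$ removed. Their variance part is
$$v_i^j=\frac1{1-\alpha_i^j}-\frac{(\epsilon_j^i)^2}{1-\alpha_j^i}. \tag{3}$$
- The *marginal equations* [4, Section 6.3] match these moments with the link present:
$$v_j=v_j^i+(\kappa_j^i)^2v_i,\qquad m_j=m_j^i+\kappa_j^i m_i . \tag{4}$$

We call a solution *positive* if $1-\alpha_i>0$ and $v_j^i\ge0$ for all $i$ and $j\in\partial i$. Unless stated otherwise, the input $A_i$ is exact.

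## 3 A wrong solution of the link equations

Parallel iteration with step size $\gamma\in(0,1]$ replaces each $v_i^j$ by $1-\gamma$ times its old value plus $\gamma$ times the right side of (3). For $\rho\le1/2$ the undamped iteration started from zero converges to the exact values (Appendix B). This does not extend to all walk-summable models.

Take two "hubs", each joined to the same eleven "leaves", with all couplings equal to $\sqrt g$. Then $\rho=\sqrt{22g}$, and we assume $g<1/22$. The model and all its cavity graphs are walk-summable, so BP converges on them [8]. Response propagation converges too, being the BP recursion for the means with a unit field.

With a hub removed, two leaves have covariance $a=g/(1-11g)$. With a leaf removed, the hubs have covariance $b=10g/(1-20g)$. Let $x$ be the variance of a hub in the cavity of a leaf, and $y$ that of a leaf in the cavity of a hub. Parallel iteration preserves the symmetry of the graph, and (3) reads $(x,y)=F(x,y)$, where

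$$F(x,y)=\left(X-gb^2Y,\;Y-100ga^2X\right),\qquad X=\frac1{1-10gy-90ga},\quad Y=\frac1{1-gx}. \tag{5}$$

The exact solution is $(x^*,y^*)=(1+b,1+a)$. The analysis of this map in Appendix A gives the following result.

**Theorem 1.** *In this model, with exact input, let $g<1/22$ be sufficiently close to $1/22$.*

*(a) The exact solution of the link equations is linearly unstable under parallel iteration with any step size $\gamma\in(0,1]$.*

*(b) Let $\gamma\le1/2$, and start all $v_j^i$ at a common value in $[0,1]$. The iteration converges to a different positive solution, at which every matrix $D_i+A_i$ is positive definite.*

*(c) The marginal variances of this solution stay bounded as $g\to1/22$, whereas every $\Sigma_{ii}$ tends to infinity.*

Thus neither the convergence of the algorithm nor the normalizability of its cavity distributions and marginals reveals the error.

## 4 The marginal equations in walk-summable models

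Throughout this section $\rho<1$.

### 4.1 A node-wise update

Substituting the second equation of (4) into (2) gives, for any input,

$$m_i=\mu_i+\sum_jJ_{ij}m_j. \tag{6}$$

Its solution is the exact mean. By (1), iterating (6) reduces the error by a factor $\rho$ in the norm $\max_i|m_i|/w_i$. Only the variances require work.

Put $\eta_{ij}=J_{ij}\epsilon_i^j$ and $p_{ij}=J_{ij}\kappa_j^iv_i$. Multiplying the first equation of (4) by $J_{ij}^2v_i$, we find that the variance equations become

$$p_{ij}+p_{ij}^2=v_i\,(J_{ij}^2v_j+\eta_{ij}), \tag{7}$$

$$v_i=1+\sum_{j\in\partial i}p_{ij}. \tag{8}$$

The cavity variances are recovered as $v_j^i=(p_{ij}/v_i-\eta_{ij})/J_{ij}^2$. Positivity therefore means $v_i>0$ and $p_{ij}\ge\eta_{ij}v_i$. For $\eta=0$ this is the form of the BP equations used in [10]. For $\eta\neq0$, even a positive solution may a priori have $p_{ij}<0$ or $p_{ij}\neq p_{ji}$.

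We solve (7) by its larger root, continued along a tangent so that it is always defined:

$$\phi(z)=\begin{cases}\tfrac12\left(\sqrt{1+4z}-1\right),& z\ge-3/16,\\[2pt] 2z+\tfrac18,& z<-3/16.\end{cases}$$

This function is increasing, concave and 2-Lipschitz, with $\phi(0)=0$. Moreover

$$\phi(p+p^2)\ge p\ \text{ for all real }p,\quad\text{with equality for }p\ge-\tfrac14 . \tag{9}$$

Indeed, the difference of the two sides is $2(p+\frac14)^2$ on $[-\frac34,-\frac14]$, and it is $-1-2p$ for $p<-\frac34$.

Given real values $v_j$ at the neighbors of $i$, define

$$f_i(u)=u-1-\sum_{j\in\partial i}\phi\left(u\,(J_{ij}^2v_j+\eta_{ij})\right). \tag{10}$$

The function $f_i$ is convex and $f_i(0)=-1$. It tends to infinity with $u$, because $\phi(z)\le\sqrt{\max(z,0)}$. So it has a single positive root $T_i(v)$, at which it changes sign from negative to positive. This root is nondecreasing in each $v_j$ and each $\eta_{ij}$.

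The update we study is $v_i\leftarrow T_i(v)$. It fits the whole cavity of $i$ to the current marginals of the neighbors, at the cost of one scalar equation.

### 4.2 A comparison inequality

With Section 6 in mind, we allow a nonnegative diagonal matrix $\tau$ to be added to the precision matrix. Thus $K=I+\tau-J$, and in this subsection $\Sigma=K^{-1}$ and the input is exact for $K$. The Gaussian model above is the case $\tau=0$.

Let $C^i$ be the inverse of $K$ with row and column $i$ deleted. At the exact cavity variances $v_j^i=C^i_{jj}$, block inversion gives

$$\kappa_j^i=\sum_kC^i_{jk}J_{ik}=\frac{\Sigma_{ij}}{\Sigma_{ii}},\qquad \Sigma_{jj}=C^i_{jj}+(\kappa_j^i)^2\Sigma_{ii},\qquad\frac1{\Sigma_{ii}}=1+\tau_i-\alpha_i .$$

Hence $v_i^*=\Sigma_{ii}$ and $p_{ij}^*=J_{ij}\Sigma_{ij}$ satisfy (7), together with

$$(1+\tau_i)v_i^*=1+\sum_jp_{ij}^*. \tag{11}$$

Walk-summability bounds $p_{ij}^*$ from both sides.

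For the lower bound, let $K'$ be obtained from $K$ by reversing the sign of the coupling $J_{ij}$. This leaves $|J|$ unchanged, so $K'$ is positive definite. The determinant formula for a rank two update, followed by (7), gives

$$0<\frac{\det K'}{\det K}=(1+2p_{ij}^*)^2-4J_{ij}^2v_i^*v_j^*=1+4\eta_{ij}v_i^* .$$

Since $C^i_{jj}>0$, it follows that

$$p_{ij}^*>\eta_{ij}v_i^*>-\tfrac14 . \tag{12}$$

For the upper bound, let $B$ and $w'$ be $|J|$ and $w$ with the index $i$ deleted, and let $c=(|J_{ij}|)_{j\ne i}$. By (1), $w'\ge Bw'+w_ic$. Iterating this inequality gives $w'\ge w_i\sum_{n\ge0}B^nc$. The Neumann series shows that $|C^i|\le\sum_{n\ge0}B^n$ entrywise. Therefore $|\kappa_j^i|\le w_j/w_i$, and

$$p_{ij}^*\le|J_{ij}|\,v_i^*\,w_j/w_i . \tag{13}$$

Now fix a node $i$ and a number $\omega$ with $\rho w_i\le\omega\le w_i$. For $j\in\partial i$ set

$$\pi_j=|J_{ij}|\,v_i^*\,w_j/\omega-p_{ij}^* .$$

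By (13) each $\pi_j$ is nonnegative. By (1) and (11),

$$\sum_j\pi_j\le v_i^*-\sum_jp_{ij}^*=1-\tau_iv_i^*\le1 .$$

So every $\pi_j$ lies in $[0,1]$.

We move the exact solution in a rank one direction:

$$u=v_i^*+t\omega^2,\qquad\bar v_j=v_j^*+tw_j^2,\qquad\bar p_j=p_{ij}^*+t|J_{ij}|\,\omega w_j .$$

The resulting defect in (7) is exactly linear in $t$:

$$\bar p_j+\bar p_j^2-u\,(J_{ij}^2\bar v_j+\eta_{ij})=\frac{t\omega^2}{v_i^*}\,\pi_j(1-\pi_j). \tag{14}$$

To check this, note that the constant terms cancel by (7) and the terms in $t^2$ cancel identically. Use $J_{ij}^2v_j^*+\eta_{ij}=p_{ij}^*(1+p_{ij}^*)/v_i^*$ and write $s=\pi_j+p_{ij}^*$. The coefficient of $t\omega^2/v_i^*$ is then

$$s(1+2p_{ij}^*)-s^2-p_{ij}^*(1+p_{ij}^*)=\pi_j-\pi_j^2 .$$

Suppose $t\ge0$. The defect is nonnegative, and $\bar p_j>-1/4$ by (12). Hence (9) gives

$$\phi\left(u(J_{ij}^2\bar v_j+\eta_{ij})\right)\le\phi(\bar p_j+\bar p_j^2)=\bar p_j .$$

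For $t\le0$ the defect is nonpositive, and the left side is at least $\phi(\bar p_j+\bar p_j^2)\ge\bar p_j$. Since $\phi$ is increasing, we have shown the following.

**Comparison lemma.** *Let $\rho<1$, $\rho w_i\le\omega\le w_i$ and $u=v_i^*+t\omega^2>0$. If $t\ge0$ and $v_j\le v_j^*+tw_j^2$, then*

$$\phi\left(u\,(J_{ij}^2v_j+\eta_{ij})\right)\le p_{ij}^*+t|J_{ij}|\,\omega w_j .$$

*If $t\le0$ and $v_j\ge v_j^*+tw_j^2$, the reverse inequality holds.*

The lemma does not require $t$ to be small, so its consequences are global.

### 4.3 Uniqueness and convergence

For uniqueness we use the touching argument familiar from maximum principles, again allowing $\tau\ge0$. Let $(v,p)$ satisfy (7), with $v_i>0$ and $p_{ij}\ge\eta_{ij}v_i$. In place of (8), assume only that

$$v_i+\beta_i=1+\sum_jp_{ij}\qquad\text{with}\qquad(\beta_i-\tau_iv_i^*)(v_i-v_i^*)\ge0 . \tag{15}$$

In the Gaussian case $\beta_i=\tau_i=0$.

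Let $t=\max_i(v_i-v_i^*)/w_i^2$, attained at the node $i$, and suppose $t>0$. By (7), (9) and the lemma with $\omega=w_i$,

$$p_{ij}\le\phi\left(v_i(J_{ij}^2v_j+\eta_{ij})\right)\le p_{ij}^*+t|J_{ij}|w_iw_j .$$

Subtracting (11) from (15) gives

$$tw_i^2\le\sum_j(p_{ij}-p_{ij}^*)\le\rho\,tw_i^2,$$

which is impossible. Hence $v\le v^*$.

By (12) we now have $p_{ij}\ge\eta_{ij}v_i\ge\min(0,\eta_{ij}v_i^*)>-1/4$. So equality holds in (9), and $p_{ij}=\phi(v_i(J_{ij}^2v_j+\eta_{ij}))$. Let $t=\min_i(v_i-v_i^*)/w_i^2$ and suppose $t<0$. At a minimizing node, the second half of the lemma gives

$$tw_i^2\ge\sum_j(p_{ij}-p_{ij}^*)\ge\rho\,tw_i^2,$$

which is again impossible. Thus $v=v^*$, and consequently $p=p^*$.

For convergence take $\tau=0$, and write $\|v\|=\max_i|v_i|/w_i^2$. Suppose $\|v-v^*\|\le t$. Summing the lemma over $j$ and using (1) and (11) gives

$$f_i(v_i^*+t\omega^2)\ge t\omega(\omega-\rho w_i),\qquad f_i(v_i^*-t\omega^2)\le-t\omega(\omega-\rho w_i). \tag{16}$$

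The second inequality applies when $v_i^*-t\omega^2>0$. Choose $\omega=\rho w_i$. The positive root of $f_i$ then lies between $v_i^*-t\rho^2w_i^2$ and $v_i^*+t\rho^2w_i^2$, the lower bound being automatic if it is not positive. So an update never increases $\|v-v^*\|$, and it leaves the updated node with a weighted error of at most $\rho^2\|v-v^*\|$. This proves the main result.

**Theorem 2.** *In a walk-summable model with exact input, the exact solution is the only positive solution of the marginal equations. For every real vector $v$,*

$$\|T(v)-v^*\|\le\rho^2\,\|v-v^*\|,\qquad v_i^*=\Sigma_{ii}.$$

*The same factor holds for any sequential sweep that updates each node at least once.*

The factor $\rho^2$ in this inequality is optimal for every model. Take $v_j=tw_j^2$ and let $t\to\infty$. Since (1) is an equality for the Perron vector, $f_i(stw_i^2)/(tw_i^2)\to s-\rho\sqrt s$ for each $s>0$. Hence $T_i(v)/v_i\to\rho^2$.

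### 4.4 Approximate cavity covariances

In practice the input is an estimate $\tilde A_i$. Let $\tilde\eta$, $\tilde f_i$ and $\tilde T$ be the corresponding quantities, and put

$$\zeta_i=2\sum_j|\tilde\eta_{ij}-\eta_{ij}|,\qquad\zeta=\max_i\zeta_i .$$

Since $\phi$ is 2-Lipschitz, $|\tilde f_i(u)-f_i(u)|\le\zeta_iu$ for $u>0$. Assume $\zeta<1-\rho$ and define

$$t_0=\frac1{1-\rho-\zeta}\,\max_i\frac{\zeta_i\Sigma_{ii}}{w_i^2}. \tag{17}$$

Let $t>t_0$ and $\|v-v^*\|\le t$. Then $t(1-\rho)w_i^2>\zeta_i(v_i^*+tw_i^2)$. By (16) with $\omega=w_i$, the function $\tilde f_i$ is positive at $v_i^*+tw_i^2$. It is negative at $v_i^*-tw_i^2$ if that point is positive. Hence $\|\tilde T(v)-v^*\|<t$.

It follows that all orbits are bounded and that no fixed point is farther than $t_0$ from $v^*$. Since $\tilde T$ preserves order and $\tilde T(0)>0$, the orbit of $v=0$ increases to a fixed point.

In an attractive model with $0\le\tilde A_i\le A_i$ entrywise, we have $0\le\tilde\eta\le\eta$. The orbit of zero then lies between the orbits for zero input and for exact input, so it is bounded and converges. For zero input the limit has $v_i>0$ and $p_{ij}=p_{ji}>0$. It therefore consists of the BP variances, by the uniqueness theorem of [10] quoted in the introduction.

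**Theorem 3.** *Consider a walk-summable model with approximate input $\tilde A_i$.*

*(a) If $\zeta<1-\rho$, iteration of $\tilde T$ from zero converges. Every fixed point $\tilde v$ of $\tilde T$ satisfies $|\tilde v_i-\Sigma_{ii}|\le t_0w_i^2$, with $t_0$ given by (17).*

*(b) If the model is attractive and $0\le\tilde A_i\le A_i$ entrywise, the iteration from zero converges with no condition on $\zeta$. Its limit satisfies $v_i^{\rm BP}\le\tilde v_i\le\Sigma_{ii}$.*

The bounds in Theorems 2 and 3 use only the inequality (1). If the row sums of $|J|$ are below one, we may therefore take $w_i=1$ and let $\rho$ be the largest row sum. An entrywise error $\delta$ in the input then gives $\zeta\le2\rho^2\delta$, whatever the size of the graph.

## 5 Beyond walk-summability

One might hope that other local equations would work beyond $\rho=1$. We show that the local input no longer contains the answer there.

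Choose odd integers $3\le n<n'$ and put

$$\theta=\frac{\pi}{n+n'},\qquad r=\frac1{2\cos\theta}.$$

Consider the two rings of lengths $L=n$ and $L=n'$, with $\mu=0$ and all couplings equal to $-r$. The smallest eigenvalue of $I-J$ is $1-\cos(\pi/L)/\cos\theta$. It is positive, so both models are normalizable. Both have $\rho=1/\cos\theta$.

The determinant $P_k$ of $I-J$ on a chain of $k$ nodes satisfies $P_k=P_{k-1}-r^2P_{k-2}$, with $P_0=P_1=1$. Hence

$$P_k=r^k\,\frac{\sin(k+1)\theta}{\sin\theta}.$$

Removing a node from a ring leaves a chain of $L-1$ nodes. Its two ends have variance $P_{L-2}/P_{L-1}$ and covariance

$$(A_i)_{jk}=\frac{(-r)^{L-2}}{P_{L-1}}=-\frac{\sin\theta}{r\sin L\theta}. \tag{18}$$

Since $n\theta+n'\theta=\pi$, this covariance is the same for both rings. On the other hand, (2) gives

$$\frac1{\Sigma_{ii}}=1-\frac{\sin(L-1)\theta-\sin\theta}{\cos\theta\,\sin L\theta}=\tan\theta\,\cot\frac{L\theta}2 .$$

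The variances on the longer ring therefore exceed those on the shorter one by the factor $\cot^2(n\theta/2)$. For the triangle and the pentagon they are about $1.61$ and $3.61$.

For fixed $n$ and $n'\to\infty$, this factor diverges while $\rho\to1$. If $n\ge2d+5$, the neighborhoods of radius $d$ in the two rings are identical. Finally, the equations for a uniform solution do not involve $L$ except through (18), so the exact solution of either ring solves the equations of both.

**Theorem 4.** *For every $\rho_0>1$, every radius $d$ and every constant $C$, there are two normalizable models with $\rho<\rho_0$ and the following properties. The couplings, fields and exact cavity covariances within distance $d$ of any node are the same in both. Their marginal variances differ by a factor larger than $C$. In each model, both the link equations and the marginal equations have at least two positive solutions.*

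A deterministic message passing scheme that treats all nodes alike returns the same answer on the two rings, however long it runs. The threshold in Theorem 2 therefore cannot be raised by choosing other local equations.

## 6 Nonlinear models and EP

Multiply the model by $\prod_ie^{-V_i(\sigma_i)}$. Following [4], we keep (4) and replace (2): now $m_i$ and $v_i$ are the mean and variance of the density proportional to

$$\exp\left[-\tfrac12\lambda_i\sigma^2+h_i\sigma-V_i(\sigma)\right],\qquad\lambda_i=1-\alpha_i,\quad h_i=\mu_i+\sum_jJ_{ij}m_j^i . \tag{19}$$

Full Gaussian EP replaces each $e^{-V_i}$ by a factor $\exp(-\frac12\tau_i\sigma_i^2+\nu_i\sigma_i)$. This gives a Gaussian $q$ with precision matrix $I+\tau-J$. We call $q$ a fixed point if, for each $i$, it remains normalizable when the factor at $i$ is removed, and putting $e^{-V_i}$ in its place leaves the mean and variance of $\sigma_i$ unchanged.

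Take as input the cavity covariances of such a $q$. Its cavity means and variances satisfy (4), and its marginal at $i$ has precision $\lambda_i+\tau_i$ and linear coefficient $h_i+\nu_i$. Exchanging the factor at $i$ thus produces exactly (19), with $\lambda_i>0$. So $q$ provides a positive solution. By Theorem 4 there can be others, even for $V_i=0$.

Assume now that $\rho<1$ and $\mu=0$. Assume also that each $V_i$ is even and continuously differentiable, with $\sigma V_i'(\sigma)$ nondecreasing for $\sigma\ge0$. This covers all differentiable even convex potentials, and also $\log(1+\sigma^2)$.

Consider any positive solution, and let brackets denote averages under (19). Integration by parts and (4) give

$$\langle V_i'\rangle=h_i-\lambda_im_i=-[(I-J)m]_i .$$

Pairing $\sigma$ with $-\sigma$ shows that $m_i$ has the sign of $h_i$ and that $h_i\langle V_i'\rangle\ge0$. Thus $m^T(I-J)m\le0$, which forces $m=0$ and $h=0$.

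A second integration by parts gives

$$\beta_i:=1-\lambda_iv_i=\langle\sigma V_i'(\sigma)\rangle\ge0 .$$

Since $\lambda_iv_i=v_i-\sum_jp_{ij}$, the equation in (15) holds. For the solution provided by $q$ we have $\beta_i=\tau_iv_i^*$, so $\tau_i\ge0$ and Section 4.2 applies.

At $h_i=0$, both $v_i$ and $\beta_i$ are averages of nondecreasing functions of $\sigma^2$. The derivative of such an average with respect to $\lambda_i$ is minus half the covariance of that function with $\sigma^2$. Hence $v_i$ is strictly decreasing in $\lambda_i$ and $\beta_i$ is nonincreasing. This is the sign condition in (15). Equation (7) is unchanged, so the uniqueness argument of Section 4.3 applies.

**Theorem 5.** *Let $\rho<1$ and $\mu=0$. Let each $V_i$ be even and continuously differentiable, with $\sigma V_i'(\sigma)$ nondecreasing for $\sigma\ge0$. Suppose the input consists of the cavity covariances of a fixed point $q$ of full Gaussian EP. Then the marginal equations have exactly one positive solution, and its means and variances are those of $q$.*

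## 7 Discussion

Exact cavity correlations do not by themselves make a loop correction scheme exact. It also matters where consistency is imposed. Matching moments with a link removed stays closest to BP, but can select a wrong solution in an attractive model. Matching the full marginals identifies the right solution in every walk-summable model, and no local method with the same input has a larger threshold in $\rho$.

Exact input is expensive to obtain, so Theorem 2 concerns the correctness of the second stage and does not offer a faster matrix inversion. Theorem 3 is the statement that applies to cheap estimates. Both concern the node-wise update (10), and we make no claim about iterating (4) by direct substitution. We have not determined the value of $\rho$ at which the link equations first fail, nor whether Theorem 5 survives in a nonzero field.

## Appendix A: Proof of Theorem 1

The map (5) is regular near its exact solution at $g=1/22$, although the model is singular there. We establish strict inequalities at this value and then use continuity.

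At $g=1/22$ we have $a=1/11$, $b=5$ and $(x^*,y^*)=(6,12/11)$, and

$$F=\left(X-\tfrac{25}{22}Y,\;Y-\tfrac{50}{1331}X\right),\qquad X=\frac{121}{76-55y},\qquad Y=\frac{22}{22-x}.$$

The Jacobian at the exact solution is

$$M=\frac1{256}\begin{pmatrix}-25&6655\\22&-250\end{pmatrix}.$$

For $e=(47,2)^T$ we find $Me=(12135,534)^T/256>e$ in both components. Since $M+I$ has positive entries, the Perron–Frobenius theorem gives $M$ a real eigenvalue larger than one. This persists for nearby $g$, and also holds for $(1-\gamma)I+\gamma M$. This proves (a).

Fix a small $\delta>0$ and put $(\bar x,\bar y)=(6,12/11)-\delta e$, with $\bar x>5$ and $\bar y>1$. Let $Q=[0,\bar x]\times[0,\bar y]$. The following strict inequalities hold.

1. $F(\bar x,\bar y)<(\bar x,\bar y)$ for $\delta$ small enough, because $Me>e$.
2. $F(0,0)=\left(\frac{121}{76}-\frac{25}{22},\,1-\frac{25}{418}\right)>0$.
3. On $Q$ the off-diagonal derivatives of $F$ are positive and the diagonal ones exceed $-1$. Indeed $dX/dy$ and $dY/dx$ are positive and increasing, and the diagonal entries of $M$ exceed $-1$.

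At a fixed point, $x$ determines $Y$, then $X=x+gb^2Y$, and then $y=Y-100ga^2X$. The remaining condition is

$$E(x):=\frac1X+10gy+90ga-1=0 .$$

At $g=1/22$ this function is

$$E(x)=\frac1X+\frac{10}{22-x}-\frac{250}{14641}X-\frac{76}{121},\qquad X=x+\frac{25}{22-x}.$$

The two middle terms add up to a linear function plus a positive multiple of $1/(22-x)$. On $[0,6]$ we have $0<X<8$, $X'\ge1$ and $X''\le50/16^3$. Therefore $(1/X)''=(2X'^2-XX'')/X^3>0$. This gives two more strict inequalities.

4. $E''>0$ on $[0,6]$.
5. $E(5)=\frac{17}{110}+\frac{10}{17}-\frac{27500}{248897}-\frac{76}{121}>0.004$.

All five properties persist, with the same $Q$, for $g<1/22$ close to $1/22$. For such $g$ we also have $\bar x<x^*<6$ and $\bar y<y^*$.

By properties 1–3, the damped map with $\gamma\le1/2$ preserves order and maps $Q$ into itself. The orbits of the lower and upper corners converge monotonically to fixed points in $Q$. Since $E$ is strictly convex and $E(x^*)=0$, there is at most one such fixed point $(x,y)$. Every orbit in $Q$ lies between the two corner orbits, and so converges to it.

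Convexity gives $E\le0$ on $[x,x^*]$, so property 5 implies $x>5>b$. Then $X>5$, and therefore $y>(4/5-90ga)/(10g)>a$. Each cavity covariance matrix thus has a constant diagonal exceeding its constant positive off-diagonal entry, and is positive definite.

Finally, (2) gives

$$\frac1{v_{\rm leaf}}=\frac1{\Sigma_{\rm leaf}}+2g(x^*-x),\qquad\frac1{v_{\rm hub}}=\frac1{\Sigma_{\rm hub}}+11g(y^*-y).$$

Both are positive and bounded away from zero as $g\to1/22$, because $(x,y)\in Q$. The true variances are $\Sigma_{\rm leaf}=1+2g/(1-22g)$ and $\Sigma_{\rm hub}=1+11g/(1-22g)$, which diverge. This proves (b) and (c).

## Appendix B: The link equations at weak coupling

Let $\rho\le1/2$. Deleting nodes or links leaves a coupling matrix $J'$ with zero diagonal and spectral norm at most $1/2$. On $[-\frac12,\frac12]$ we have $1+z\le1/(1-z)\le\frac43(1+z)$. So every variance in such a submodel lies in $[1,4/3]$. This applies to the exact values of $v_j^i$ and of $1/(1-\alpha_i^j)$.

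With the link $ij$ deleted, the covariance matrix is $\Sigma'=I+J'+J'^2(I-J')^{-1}$. The last term has spectrum in $[0,1/2]$, so its off-diagonal entries are at most $1/4$ in absolute value. Block inversion gives $\epsilon_i^j=\Sigma'_{ij}/\Sigma'_{ii}$, and hence $|\epsilon_i^j|\le1/4$.

Suppose all $v_j^i$ have error at most $\Delta\le4/3$, as they do when started from zero. Since $\sum_kJ_{ik}^2\le1/4$, each $\alpha_i^j$ has error at most $\Delta/4$. Each $1/(1-\alpha_i^j)$ then has error at most

$$\frac{(4/3)^2\,\Delta/4}{1-\Delta/3}\le\frac45\Delta .$$

One parallel step of (3) leaves an error of at most $(1+\frac1{16})\frac45\Delta=\frac{17}{20}\Delta$. The iteration therefore converges to the exact values.

## References

[1] A. Montanari and T. Rizzo, How to compute loop corrections to the Bethe approximation, *J. Stat. Mech.* (2005) P10011.

[2] T. Rizzo, B. Wemmenhove and H. J. Kappen, On cavity approximations for graphical models, arXiv:cond-mat/0608312.

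[3] J. M. Mooij and H. J. Kappen, Loop corrections for approximate inference on factor graphs, *J. Mach. Learn. Res.* 8 (2007) 1113–1143.

[4] B. Wemmenhove and B. Kappen, Loop corrections for message passing algorithms in continuous variable models, arXiv:0705.4566.

[5] M. Welling and Y. W. Teh, Linear response algorithms for approximate inference in graphical models, *Neural Computation* 16 (2004) 197–221.

[6] T. Minka, Expectation propagation for approximate Bayesian inference, *Proc. UAI* (2001).

[7] Y. Weiss and W. T. Freeman, Correctness of belief propagation in Gaussian graphical models of arbitrary topology, *Neural Computation* 13 (2001) 2173–2200.

[8] D. M. Malioutov, J. K. Johnson and A. S. Willsky, Walk-sums and belief propagation in Gaussian graphical models, *J. Mach. Learn. Res.* 7 (2006) 2031–2064.

[9] B. Cseke and T. Heskes, Properties of Bethe free energies and message passing in Gaussian models, arXiv:1401.3877.

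[10] Y. Watanabe, Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points, arXiv:2611.29381.

[11] J. K. Johnson, V. Y. Chernyak and M. Chertkov, Orbit-product representation and correction of Gaussian belief propagation, arXiv:0904.3769.

[12] Y. Liu, V. Chandrasekaran, A. Anandkumar and A. S. Willsky, Feedback message passing for inference in Gaussian graphical models, arXiv:1105.1853.
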